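# A Contraction Proof of the Chantarangsi–Jaiboon–Kumam Theorem on the Viscosity Hybrid Steepest Descent Method in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Chantarangsi, Jaiboon, and Kumam. The theorem concerns a fixed point problem, two generalized mixed equilibrium problems, and a variational inequality for an $\omega$-Lipschitz relaxed $(u,v)$-cocoercive mapping with $v>u\omega^2$. As in the original, a common solution is assumed to exist and the iterates are taken to be well defined. We show that the distance $d_n$ from the $n$th iterate to a common solution eventually satisfies $d_{n+1}\le\rho d_n+M\epsilon_n$, where $\rho<1$ and the viscosity parameters $\epsilon_n$ tend to zero. The proof uses no weak convergence, asymptotic regularity, or quoted convergence lemma. One parameter condition of the published theorem is inconsistent; our weaker conditions cover both of its natural corrections.

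## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the set of fixed points of a mapping $S$.

Consider a bifunction $\Theta:C\times C\to\mathbb R$, a mapping $\Psi:C\to H$, and a function $\varphi:C\to\mathbb R\cup\{+\infty\}$ that is proper, meaning that $\operatorname{dom}\varphi=\{x\in C:\varphi(x)<+\infty\}$ is nonempty. The *generalized mixed equilibrium problem* asks for $p\in\operatorname{dom}\varphi$ with

$$\Theta(p,y)+\langle\Psi p,y-p\rangle+\varphi(y)-\varphi(p)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solutions form the set $\mathrm{GMEP}(\Theta,\varphi,\Psi)$. The special case $\mathrm{VI}(C,B):=\mathrm{GMEP}(0,0,B)$ is the solution set of the classical variational inequality for $B$.

We use three properties of a mapping $G$ from a subset of $H$ into $H$. The constants are positive, and each inequality is required for all $x,y$ in the domain of $G$.

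(d1) $G$ is *$\omega$-Lipschitz* if $\|Gx-Gy\|\le\omega\|x-y\|$. It is *nonexpansive* if this holds with $\omega=1$, and a *contraction* if it holds with $\omega<1$.

(d2) $G$ is *$\xi$-inverse-strongly monotone* if $\langle Gx-Gy,x-y\rangle\ge\xi\|Gx-Gy\|^2$.

(d3) $G$ is *relaxed $(u,v)$-cocoercive* if $\langle Gx-Gy,x-y\rangle\ge-u\|Gx-Gy\|^2+v\|x-y\|^2$.

A bounded linear operator $A$ is *strongly positive* with coefficient $\overline\gamma>0$ if $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ on $H$.

To solve a variational inequality for a strongly monotone Lipschitz mapping $B$ over the fixed point set of a nonexpansive mapping $S$, Yamada [1] used the hybrid steepest descent method

$$x_{n+1}=Sx_n-\alpha_nBSx_n.\tag{1.2}$$

Marino and Xu [2] studied the viscosity iteration

$$x_{n+1}=\epsilon_n\gamma f(x_n)+(I-\epsilon_nA)Sx_n,\tag{1.3}$$

with $f$ a contraction and $A$ strongly positive. Both methods converge strongly when $F(S)\ne\emptyset$ and the parameters are suitably chosen.

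Chantarangsi, Jaiboon, and Kumam [3] combined these methods with two equilibrium steps in the scheme (3.3) below. There $B$ is $\omega$-Lipschitz and relaxed $(u,v)$-cocoercive with $v>u\omega^2$. Their main result [3, Theorem 3.3] asserts strong convergence to a common solution, provided one exists. Its six-step proof uses the sequence lemmas of Suzuki and Xu, Opial's condition, and Rockafellar's maximal monotonicity theorem.

Saeidi [4] had observed that, for such $B$, the mapping $P_C(I-\alpha B)$ is a contraction when $0<\alpha<2(v-u\omega^2)/\omega^2$. Hence $\mathrm{VI}(C,B)$ is a single point. He used this to identify the limits of several algorithms, without reproving their convergence.

The shortest earlier route to the theorem that we know is due to Soori [5, Comments 2.2 and 2.3], who lists [3] among the papers to which it applies; see also Agarwal, Soori, and O'Regan [6]. It uses the inequality $\|Bx-By\|\ge(v-u\omega^2)\|x-y\|$ to end the original argument soon after $\|BSv_n-Bx^*\|\to0$ has been proved for a common solution $x^*$. That limit is formula (3.53) of [3]. The route therefore retains Steps 1 and 2 and the first part of Step 3 of [3]: boundedness, the comparison of resolvents with different parameters, asymptotic regularity through Suzuki's lemma, and a long expansion of squared norms.

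In this paper we remove those steps as well. We apply the contraction estimate directly to the iterates and treat the whole viscosity term as a vanishing error. The ingredients are known. The contraction estimate is the one in [4], and the stability of contractive iterations under vanishing errors goes back to Ostrowski [7]. Our contribution is to show that they yield the entire theorem, under weaker hypotheses. Every estimate we use is proved below.

## 2. Preliminaries

A bifunction $\Theta$ is *monotone* if $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y\in C$. For $r>0$ and $x\in H$, the notation $w=T_r^{(\Theta,\varphi)}(x)$ means that $w\in\operatorname{dom}\varphi$ and

$$\Theta(w,y)+\varphi(y)-\varphi(w)+\frac1r\langle y-w,w-x\rangle\ge0,\quad\forall y\in C.\tag{2.1}$$

When $\Theta=0$ and $\varphi=0$, this is the usual characterization of the projection, so $T_r^{(0,0)}=P_C$.

The conditions (H1)–(H5) of [3] include monotonicity of $\Theta$. The others, together with the conditions on $\varphi$ and the alternative (B1) or (B2), are the standard hypotheses for (2.1) to be solvable. Our argument applies to any points satisfying (2.1) and uses only monotonicity.

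Two features of the statement of [3, Theorem 3.3] need attention.

**Remark 2.1.** Condition (C2) of [3] requires both

$$\text{(a)}\quad0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1,\qquad\qquad\text{(b)}\quad\lim_{n\to\infty}\beta_n=0.\tag{2.2}$$

No sequence satisfies both, so the printed statement is vacuous. We assume only $\limsup_n\beta_n<1$, which follows from either (a) or (b).

**Remark 2.2.** The scheme evaluates $f$ and $\Psi_1$ at $x_n$. In [3] these mappings are defined on $C$, but the update need not stay in $C$, so $x_n\in C$ is an implicit assumption there. We define $f$ and $\Psi_1$ on a set $D$ with $C\subset D\subset H$ that contains the iterates. The case $D=C$ is that of [3]. For $D=H$, the requirement on the iterates is automatic.

## 3. Main Results

One lemma handles both equilibrium steps and the projection step. Its proof is the standard argument for firm nonexpansiveness of resolvents, as in [8].

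**Lemma 3.1.** *Let $\Theta$ be monotone, let $\varphi$ be proper, and let $G$ map a subset of $H$ containing $C$ into $H$. Let $p\in\mathrm{GMEP}(\Theta,\varphi,G)$ and $r>0$. If $x$ is in the domain of $G$ and $w=T_r^{(\Theta,\varphi)}(x-rGx)$, then*

$$\|w-p\|^2\le\|x-p\|^2-2r\langle Gx-Gp,x-p\rangle+r^2\|Gx-Gp\|^2.\tag{3.1}$$

*Proof.* Test the inequality defining $w$ at $y=p$, and the one defining $p$ at $y=w$:

$$\begin{aligned}
\Theta(w,p)+\varphi(p)-\varphi(w)+\tfrac1r\langle p-w,\,w-x+rGx\rangle&\ge0,\\
\Theta(p,w)+\varphi(w)-\varphi(p)+\langle Gp,\,w-p\rangle&\ge0.
\end{aligned}$$

Add the two. The values of $\varphi$ are finite and cancel, and $\Theta(w,p)+\Theta(p,w)\le0$. Therefore

$$\|w-p\|^2\le\langle w-p,\ (x-p)-r(Gx-Gp)\rangle.$$

By the Cauchy–Schwarz inequality, $\|w-p\|\le\|(x-p)-r(Gx-Gp)\|$. Squaring gives (3.1). □

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $C\subset D\subset H$. Let $\Theta_1,\Theta_2:C\times C\to\mathbb R$ be monotone, let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, and let $S:C\to C$ be nonexpansive. Suppose that*

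(i) *$\Psi_1:D\to H$ is $\xi$-inverse-strongly monotone;*

(ii) *$\Psi_2:C\to H$ is $\beta$-inverse-strongly monotone;*

(iii) *$B:C\to H$ is $\omega$-Lipschitz and relaxed $(u,v)$-cocoercive, with $\mu:=v-u\omega^2>0$;*

(iv) *$f:D\to H$ is $\eta$-Lipschitz, $A$ is a bounded linear operator on $H$, and $\gamma\ge0$.*

*Assume that*

$$\mathcal F:=F(S)\cap\mathrm{GMEP}(\Theta_1,\varphi,\Psi_1)\cap\mathrm{GMEP}(\Theta_2,\varphi,\Psi_2)\cap\mathrm{VI}(C,B)\ne\emptyset.\tag{3.2}$$

*Let $\{x_n\}\subset D$ and $\{u_n\},\{v_n\},\{z_n\},\{y_n\}$ satisfy, for $n\ge1$,*

$$\begin{aligned}
u_n&=T_{r_n}^{(\Theta_1,\varphi)}(x_n-r_n\Psi_1x_n),\\
v_n&=T_{s_n}^{(\Theta_2,\varphi)}(u_n-s_n\Psi_2u_n),\\
z_n&=P_C(Sv_n-\alpha_nBSv_n),\\
y_n&=\epsilon_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\epsilon_nA\big)z_n,\\
x_{n+1}&=\gamma_nx_n+(1-\gamma_n)y_n,
\end{aligned}\tag{3.3}$$

*where $\epsilon_n,\beta_n,\gamma_n\in[0,1]$ and*

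(C1) $\lim_n\epsilon_n=0$;

(C2) $\limsup_n\beta_n<1$ *and* $\limsup_n\gamma_n<1$;

(C3) $0<r_n\le2\xi$;

(C4) $0<s_n\le2\beta$;

(C5) $\{\alpha_n\}\subset[e,g]\subset(0,2\mu/\omega^2)$.

*Then $\mathcal F$ consists of one point $z$, and $\{x_n\}$ converges strongly to $z$. In particular, $z=P_{\mathcal F}(\gamma f+(I-A))(z)$, and $z$ is the unique solution in $\mathcal F$ of*

$$\langle\gamma f(z)-Az,\,x-z\rangle\le0,\quad\forall x\in\mathcal F.\tag{3.4}$$

*Proof.* Fix any $z\in\mathcal F$ and put $d_n=\|x_n-z\|$. By (C5) we can choose $q\in(0,1)$ with $q^2\ge1-e(2\mu-g\omega^2)$.

*Step 1. We show that $\|z_n-z\|\le qd_n$.*

If $G$ is $\xi$-inverse-strongly monotone and $0<r\le2\xi$, the last two terms of (3.1) sum to at most $-r(2\xi-r)\|Gx-Gp\|^2\le0$. Apply this to $\Psi_1$ and, with $\beta$ in place of $\xi$, to $\Psi_2$. Since $S$ is nonexpansive and fixes $z$, we get

$$\|Sv_n-z\|\le\|v_n-z\|\le\|u_n-z\|\le d_n.$$

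By (iii), $\langle Bx-By,x-y\rangle\ge\mu\|x-y\|^2$ on $C$. Lemma 3.1 with $\Theta=0$, $\varphi=0$, $G=B$, and $x=Sv_n$ now gives

$$\|z_n-z\|^2\le\big(1-\alpha_n(2\mu-\alpha_n\omega^2)\big)\|Sv_n-z\|^2\le q^2d_n^2.$$

*Step 2. We show that $d_n\to0$.*

Put $\lambda_n=(1-\gamma_n)(1-\beta_n)\in[0,1]$. The last two lines of (3.3) say that

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nz_n+(1-\gamma_n)\epsilon_n\big(\gamma f(x_n)-Az_n\big).$$

Let $L=\gamma\eta+\|A\|$ and $M=\|\gamma f(z)-Az\|$. By (iv) and Step 1, $\|\gamma f(x_n)-Az_n\|\le Ld_n+M$. Hence

$$d_{n+1}\le\big(1-(1-q)\lambda_n+L\epsilon_n\big)d_n+M\epsilon_n.$$

We have $\epsilon_n\to0$ by (C1) and $\liminf_n\lambda_n>0$ by (C2). So there are $\rho\in(0,1)$ and $N$ such that

$$d_{n+1}\le\rho d_n+M\epsilon_n,\quad\forall n\ge N.\tag{3.5}$$

Iterating and summing the geometric series, we obtain

$$d_n\le\rho^{\,n-m}d_m+\frac{M}{1-\rho}\sup_{k\ge m}\epsilon_k,\quad\forall n\ge m\ge N.$$

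Letting $n\to\infty$ and then $m\to\infty$ gives $d_n\to0$.

Thus $x_n\to z$. Since $z\in\mathcal F$ was arbitrary and limits are unique, $\mathcal F=\{z\}$. Consequently $P_{\mathcal F}$ is constant with value $z$, and (3.4) holds with $z$ as its only solution in $\mathcal F$. □

The theorem of [3] is a special case.

**Corollary 3.3** ([3, Theorem 3.3], with either correction of its condition (C2))**.** *Let $\Theta_1,\Theta_2$ satisfy (H1)–(H5) of [3], and let $\varphi$ be proper, convex, and lower semicontinuous, with (B1) or (B2) of [3]. Let $S,\Psi_1,\Psi_2,B$ be as in Theorem 3.2 with $D=C$, and assume (3.2). Let $f:C\to C$ be a contraction with coefficient $\eta$, let $A$ be self-adjoint and strongly positive with coefficient $\overline\gamma$, and let $0<\gamma<\overline\gamma/\eta$. Let $\{x_n\}\subset C$ be generated by (3.3), where*

- *$\{\epsilon_n\}\subset(0,1)$, $\epsilon_n\to0$, and $\sum_n\epsilon_n=\infty$;*
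- *$\{\gamma_n\}\subset[h,j]\subset(0,1)$, and $\{\beta_n\}\subset(0,1)$ satisfies (a) or (b) of (2.2);*
- *$\{r_n\}\subset(0,2\xi]$, $0<\liminf_nr_n\le\limsup_nr_n<2\xi$, and $r_{n+1}-r_n\to0$;*
- *$\{s_n\}\subset(0,2\beta]$, $0<\liminf_ns_n\le\limsup_ns_n<2\beta$, and $s_{n+1}-s_n\to0$;*
- *$\{\alpha_n\}\subset[e,g]\subset(0,2(v-u\omega^2)/\omega^2)$ and $\alpha_{n+1}-\alpha_n\to0$.*

*Then $\{x_n\}$ converges strongly to $z=P_{\mathcal F}(\gamma f+(I-A))(z)$, the unique solution of (3.4).*

*Proof.* Condition (H2) of [3] is monotonicity, and the five listed conditions imply (C1)–(C5), respectively. Apply Theorem 3.2 with $D=C$. □

Inequality (3.5) also gives rates of convergence.

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.2.*

(1) *If $\gamma f(z)=Az$, then $\|x_n-z\|=O(\rho^n)$ for some $\rho\in(0,1)$.*

(2) *If $\epsilon_n>0$ for all $n$ and $\epsilon_{n+1}/\epsilon_n\to1$, then $\|x_n-z\|=O(\epsilon_n)$.*

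*Proof.* Part (1) follows from (3.5) with $M=0$. For (2), put $t_n=d_n/\epsilon_n$ and fix $\rho'\in(\rho,1)$. Dividing (3.5) by $\epsilon_{n+1}$ gives $t_{n+1}\le\rho't_n+2M$ for all large $n$. Hence $\{t_n\}$ is bounded. □

**Remark 3.5.** Corollaries 3.4 and 3.5 of [3] are derived there by setting $B=0$. This choice is outside the hypotheses of [3, Theorem 3.3] unless $C$ is a single point, because (d3) then reads $0\ge v\|x-y\|^2$ with $v>0$. Those two statements are therefore not special cases of that theorem, and we make no claim about them.

## References

[1] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, D. Butnariu, Y. Censor, and S. Reich, Eds., pp. 473–504, North-Holland, Amsterdam, 2001.

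[2] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, no. 1, pp. 43–52, 2006.

[3] W. Chantarangsi, C. Jaiboon, and P. Kumam, "A viscosity hybrid steepest descent method for generalized mixed equilibrium problems and variational inequalities for relaxed cocoercive mapping in Hilbert spaces," *Abstract and Applied Analysis*, vol. 2010, Article ID 390972, 39 pages, 2010.

[4] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," arXiv:0909.4291, 2009.

[5] E. Soori, "A shorter proof on recent iterative algorithms constructed by the relaxed $(u,v)$-cocoercive mappings and a similar case for inverse-strongly monotone mappings," preprint version of [6], arXiv:1802.02726, 2018.

[6] R. P. Agarwal, E. Soori, and D. O'Regan, "A simple proof for the algorithms of relaxed $(u,v)$-cocoercive mappings and $\alpha$-inverse strongly monotone mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 12, no. 2, pp. 327–333, 2021.

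[7] A. M. Ostrowski, "The round-off stability of iterations," *Zeitschrift für Angewandte Mathematik und Mechanik*, vol. 47, pp. 77–81, 1967.

[8] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, no. 1, pp. 117–136, 2005.
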